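# A characterization of the sound triangle-free bi-implications of probabilistic independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt generalized the semi-graphoid rule to two infinite families of sound bi-implications, $G2$a and $G2$b. These rules are triangle-free: on either side each pair of variables is declared conditionally independent at most once, and the declared pairs form no triangle. In this paper all sound triangle-free bi-implications between elementary statements are determined, for any number of finite-valued variables. Such a rule is sound if and only if the multiinformation terms of its two sides cancel, and also if and only if all its restrictions to at most six variables are sound. The number six is optimal, and the first equivalence fails for every graph of pairs that contains a triangle. For rules in the format of $G2$a and $G2$b the criterion becomes a condition on closed walks, which yields a common generalization of the rules $G2$a, $G2$b, $G4$, $A8$ and $A9$. Under three combinatorial conditions, met by $G2$a and $G2$b for $n\ge3$, no sound rule derives anything new from a proper subset of the premises of such a generalized rule.

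*Keywords:* Probabilistic independence; Rules of probabilistic independence; Semi-graphoid rules; Multiinformation

## 1. Introduction

Reasoning under uncertainty often requires knowing which independences follow from the ones that are given. For finite-valued variables this implication problem is undecidable [10,11]. It is therefore of interest to find large classes of inference rules whose sound members can be described exactly.

The semi-graphoid rules [14] can be condensed into one bi-implication between elementary statements [13]. In [17,19] Studený found five further bi-implications, $A3$ to $A7$, whose soundness follows because the multiinformation terms of the two sides cancel. In [18] he proved that no finite rule system is complete. Bolt and van der Gaag [5] extended the five rules to families $G3$ to $G7$. In [4] Bolt added two families, $G2$a and $G2$b, over variable sets $A,B,C_1,\dots,C_n$, and showed that they strengthen the earlier system for $n\ge3$. She also gave two isolated rules, $A8$ and $A9$, and asked whether these can be generalized.

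In this line of work cancellation is a sufficient condition, checked family by family. Cancellation identities have been computed for small numbers of variables [1,7,9], and sound rules outside the reach of the method are known as well; see [3]. The closest converse results concern graphical models. Two acyclic digraphs are Markov equivalent exactly when their standard or characteristic imsets agree [6,20], and this can be checked on three vertices at a time [21]. For digraphs with cycles, equal imsets imply covariance equivalence [8].

In this paper cancellation is shown to be necessary as well as sufficient for all *triangle-free* bi-implications. This class contains every non-trivial rule listed in [4], in elementary form, except $A3$ and its generalization $G3$. Within the class, soundness is decidable in polynomial time, and every unsound rule has a counterexample with at most six non-constant variables (Proposition 1). As a consequence, all sound rules in the format of $G2$a and $G2$b are described (Proposition 3). The soundness results of [4] are special cases, and the question on $A8$ and $A9$ is answered. Finally, where [4] compares $G2$a and $G2$b with one particular rule system, these rules and many of their generalizations are here compared with all sound rules (Proposition 4).

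## 2. Preliminaries

### 2.1. Triplets and triangle-free rules

All random variables take finitely many values, and constant variables are allowed. Union is written as concatenation. A triplet $\langle A,B\mid C\rangle$ of disjoint variable sets, with $A$ and $B$ non-empty, states that $A$ and $B$ are independent given $C$. It is identified with $\langle B,A\mid C\rangle$. An *elementary* triplet has the form $\langle i,j\mid K\rangle$ with single variables $i$ and $j$. Its *pair* is $\{i,j\}$ and its *order* is $|K|$.

A *bi-implication* $P\leftrightarrow Q$ over a finite set $N$ of variables consists of two lists of elementary triplets, the premises $P$ and the consequents $Q$. It is *sound* if, in every distribution over $N$, all triplets of $P$ are true exactly when all triplets of $Q$ are. A set of variables can be regarded as one variable, so a sound rule remains sound when its letters are read as disjoint variable sets, as in [4]. The semi-graphoid rule, for example, is
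$$\langle A,C\mid D\rangle\wedge\langle B,C\mid AD\rangle\ \leftrightarrow\ \langle A,C\mid BD\rangle\wedge\langle B,C\mid D\rangle .$$

A list is *simple* if its triplets have distinct pairs. These pairs are then the edges of a graph on $N$. A bi-implication is *triangle-free* if both lists are simple and neither graph contains a triangle. No condition is placed on the conditioning sets.

The graphs of the semi-graphoid rule and of $G2$a, $G2$b, $G4$, $G6$, $G7$, $A8$ and $A9$ are bipartite. The graph of a non-trivial instance of $G5$ is a cycle of length at least four. All these rules are thus triangle-free.

### 2.2. Multiinformation and balanced rules

With $H$ denoting entropy, the multiinformation of a set $S$ is $M(S)=\sum_{v\in S}H(v)-H(S)$. The conditional mutual information
$$I(i;j\mid K)=H(i\mid K)-H(i\mid jK)=M(ijK)+M(K)-M(iK)-M(jK)$$
is non-negative, and is zero exactly when $\langle i,j\mid K\rangle$ is true [17].

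To keep track of these terms, take an indeterminate $x_v$ for each $v\in N$, write $x^S=\prod_{v\in S}x_v$, and put
$$u_P=\sum_{\langle i,j\mid K\rangle\in P}(x_i-1)(x_j-1)\,x^K .$$
This is the generating polynomial of a sum of Studený's elementary imsets [20]. Replacing each monomial $x^S$ by $M(S)$ turns $u_P$ into the sum of the mutual informations of the triplets in $P$.

A bi-implication is called *balanced* if $u_P=u_Q$. A balanced rule is sound, because the two sums of non-negative numbers are equal and hence vanish together. This is the proof method used in [4,5,17].

## 3. The sound triangle-free bi-implications

The *restriction* $P|_T$ of a list to a set $T\subseteq N$ is obtained by deleting the triplets whose pair is not contained in $T$, and replacing each remaining conditioning set $K$ by $K\cap T$. Repeated triplets are kept. The restriction of $P\leftrightarrow Q$ is $P|_T\leftrightarrow Q|_T$.

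**Proposition 1.** *For a triangle-free bi-implication $P\leftrightarrow Q$ the following are equivalent.*

- (a) *The rule is sound.*
- (b) *The rule is balanced.*
- (c) *Every restriction of the rule to at most six variables is sound.*
- (d) *For every $T$ with $|T|\le6$, the set of orders occurring in $P|_T$ equals the set of orders occurring in $Q|_T$.*

The proposition rests on three lemmas, which hold for arbitrary bi-implications.

**Lemma 1.** *Every restriction of a sound bi-implication is sound. Moreover, $u_{P|_T}$ is obtained from $u_P$ by setting $x_v=1$ for all $v\notin T$.*

**Proof.** Extend a distribution over $T$ to $N$ by making the other variables constant. A triplet whose pair is not contained in $T$ is then true, and any other triplet is equivalent to its restriction. This gives the first claim. The second is immediate from the definition of $u_P$. □

The next lemma uses the standard representation of uniform matroids, known from Shamir's threshold scheme [16].

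**Lemma 2.** *The same orders occur on the two sides of a sound bi-implication.*

**Proof.** Fix $\ell\ge0$ and a prime $r\ge|N|$. Draw uniformly a polynomial of degree at most $\ell$ over the field with $r$ elements, and let the variables be its values at distinct points. Then $H(S)=\min(|S|,\ell+1)\log r$. Hence $I(i;j\mid K)$ equals $\log r$ if $|K|=\ell$, and is zero otherwise. This distribution satisfies a list exactly when the list has no triplet of order $\ell$. □

**Lemma 3.** *Let $P\leftrightarrow Q$ be an unbalanced bi-implication over $m$ variables whose restrictions to proper subsets are all balanced. Then $m\ge2$ and*
$$|P|+|Q|\ge 2^{m-2}.$$
*If the same orders occur in $P$ and in $Q$, then*
$$|P|+|Q|\ge 2^{m-2}+2(m-1).$$

**Proof.** There are no triplets over fewer than two variables, so $m\ge2$. The polynomial $u_P-u_Q$ has integer coefficients and degree at most one in each indeterminate. By Lemma 1 it vanishes when any one $x_v$ is set to $1$. When it is expanded in the quantities $x_v-1$, every monomial must therefore contain all of them. So
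$$u_P-u_Q=\gamma\prod_{v}(x_v-1)$$
for a non-zero integer $\gamma$.

Let $p_\ell$ and $q_\ell$ count the triplets of order $\ell$ in $P$ and $Q$. Setting every $x_v$ equal to $z$ and dividing by $(z-1)^2$ gives
$$\sum_{\ell=0}^{m-2}(p_\ell-q_\ell)z^\ell=\gamma(z-1)^{m-2}.$$
Thus $|p_\ell-q_\ell|=|\gamma|\binom{m-2}{\ell}$, and
$$|P|+|Q|=|\gamma|\,2^{m-2}+2\sum_{\ell=0}^{m-2}\min(p_\ell,q_\ell).$$
The first bound follows. For each $\ell\le m-2$ the numbers $p_\ell$ and $q_\ell$ differ, so one of them is positive. If the same orders occur on both sides, both are positive, which gives the second bound. □

**Proof of Proposition 1.** Section 2.2 gives (b)⇒(a), Lemma 1 gives (a)⇒(c), and Lemma 2 gives (c)⇒(d).

Suppose that (d) holds and (b) fails. Choose an inclusion-minimal set $T$ whose restriction is unbalanced, and let $m=|T|$. Lemma 3 applies to this restriction, which is again triangle-free. By Mantel's theorem [12], a triangle-free graph on $m$ vertices has at most $\lfloor m^2/4\rfloor$ edges. The two sides of the restriction therefore have at most $2\lfloor m^2/4\rfloor$ triplets together.

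For $m\ge7$ this number is smaller than $2^{m-2}$, contradicting the first bound of Lemma 3. For $m\le6$ condition (d) makes the second bound applicable, and that bound is violated too:

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $2\lfloor m^2/4\rfloor$ | 2 | 4 | 8 | 12 | 18 |
| $2^{m-2}+2(m-1)$ | 3 | 6 | 10 | 16 | 26 |

Hence (d)⇒(b). □

Condition (b) involves only four monomials per triplet, so soundness of a triangle-free bi-implication is decidable in polynomial time. If the rule is unsound, then (d) fails, and the proofs of Lemmas 1 and 2 give a counterexample with at most six non-constant variables, each taking seven values.

The next proposition shows that no further graph can be admitted, and that the second bound of Lemma 3 is exact.

**Proposition 2.** *For each $m\ge3$ there is a sound unbalanced bi-implication over $m$ variables that has $2^{m-2}+2(m-1)$ triplets and whose proper restrictions are balanced. For each graph containing a triangle there is a sound unbalanced bi-implication whose two sides are simple and have that graph.*

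**Proof.** Take variables $c,v_1,\dots,v_{m-1}$, and let $R$ consist of the triplets $\langle c,v_i\mid v_1\cdots v_{i-1}\rangle$ for $1\le i\le m-1$. Form $P$ by adding to $R$ all triplets $\langle v_1,v_2\mid K\rangle$ of even order, and $Q$ by adding all those of odd order.

By the chain rule, $R$ states that $c$ is independent of all other variables jointly. Under $R$, the triplets $\langle v_1,v_2\mid K\rangle$ and $\langle v_1,v_2\mid Kc\rangle$ are thus equivalent, so the rule is sound. Further, $u_P-u_Q=\pm\prod_v(x_v-1)$, which proves the first claim.

For $m=3$ both sides are simple and their graph is a triangle. For the second claim, place this rule on a triangle of the given graph and add $\langle i,j\mid\emptyset\rangle$ to both sides for every other edge $\{i,j\}$. □

## 4. All sound rules in the format of $G2$a and $G2$b

Let $N=\{A,B,C_1,\dots,C_n\}$. A bi-implication is a *two-hub rule* if each side consists of one triplet with pair $\{A,C_i\}$ and one with pair $\{B,C_i\}$, for every $i$. Such a rule is triangle-free.

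A set $S\subseteq\{1,\dots,n\}$ will also denote the variables $C_i$ with $i\in S$. For $i\notin S$, the *edge* $e=(S,i)$ has lower end $S$ and upper end $Si$. It carries four kinds of triplets:
$$\begin{aligned}
\alpha(e)&=\langle A,C_i\mid S\rangle, & \alpha'(e)&=\langle A,C_i\mid BS\rangle,\\
\beta(e)&=\langle B,C_i\mid S\rangle, & \beta'(e)&=\langle B,C_i\mid AS\rangle .
\end{aligned}$$
Draw each premise as an upward arrow along its edge, and each consequent as a downward arrow. A collection of arrows is a *circulation* if at every set equally many arrows arrive and leave, that is, if it decomposes into closed walks.

**Proposition 3.** *A two-hub rule is sound if and only if each of the following is a circulation: its arrows of kinds $\alpha$ and $\alpha'$; its arrows of kinds $\beta$ and $\beta'$; its arrows of kinds $\alpha$ and $\beta$.*

**Proof.** Let $D_\kappa$ be the sum of $x^{\text{head}}-x^{\text{tail}}$ over the arrows of kind $\kappa$. Then
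$$u_P-u_Q=(x_A-1)(D_\alpha+x_BD_{\alpha'})+(x_B-1)(D_\beta+x_AD_{\beta'}).\tag{1}$$
The coefficients of $1$, $x_A$, $x_B$ and $x_Ax_B$ are
$$-D_\alpha-D_\beta,\qquad D_\alpha-D_{\beta'},\qquad D_\beta-D_{\alpha'},\qquad D_{\alpha'}+D_{\beta'}.$$
They all vanish exactly when $D_\alpha+D_{\alpha'}=D_\beta+D_{\beta'}=D_\alpha+D_\beta=0$. These are the three circulation conditions, so the claim follows from Proposition 1. □

**Example 1.** The number six in Proposition 1 cannot be lowered, even for two-hub rules. Writing $i$ for $C_i$, let
$$\begin{aligned}
P:\ &\langle A,1\mid\emptyset\rangle,\ \langle A,2\mid B1\rangle,\ \langle A,3\mid12\rangle,\ \langle A,4\mid B123\rangle,\\
&\langle B,1\mid24\rangle,\ \langle B,2\mid A3\rangle,\ \langle B,3\mid14\rangle,\ \langle B,4\mid A2\rangle;\\
Q:\ &\langle A,1\mid234\rangle,\ \langle A,2\mid B34\rangle,\ \langle A,3\mid4\rangle,\ \langle A,4\mid B\rangle,\\
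&\langle B,1\mid3\rangle,\ \langle B,2\mid A14\rangle,\ \langle B,3\mid2\rangle,\ \langle B,4\mid A13\rangle .
\end{aligned}$$
Let $w$ be the sum of $(-1)^{|S|}x^S$ over $S=\emptyset,1,12,123,1234,234,34,4$, and let $w'$ be that sum over the other eight subsets. Then $D_{\alpha'}=-D_\alpha=w$ and $D_{\beta'}=-D_\beta=w'$. By (1),
$$u_P-u_Q=(x_A-1)(x_B-1)(w+w')=\prod_{v\in N}(x_v-1).$$
Every restriction to five variables is therefore sound. The rule itself is not, since order $0$ occurs in $P$ only.

Proposition 3 turns closed walks into rules. A *tour* is a sequence $S_0,S_1,\dots,S_{2n}=S_0$ of subsets of $\{1,\dots,n\}$ in which each step adds one index (it *rises*) or removes one (it *falls*), and each index is added once and removed once. Every step is given a label, $0$ or $1$, which selects two of the triplets on its edge:

| Label | Type a: first, second | Type b: first, second |
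|---|---|---|
| $0$ | $\alpha,\ \beta$ | $\alpha,\ \alpha'$ |
| $1$ | $\alpha',\ \beta'$ | $\beta,\ \beta'$ |

In the *tour rule* of type a or b, a rising step contributes its first triplet as a premise and its second as a consequent. A falling step contributes its second triplet as a premise and its first as a consequent. For type b the two steps of each index are required to have different labels, so that in both types a two-hub rule results.

**Corollary 1.** *Every tour rule is sound.*

**Proof.** In type a, the arrows of kinds $\alpha,\alpha'$ form the tour, those of kinds $\beta,\beta'$ form its reverse, and those of kinds $\alpha,\beta$ come in opposite pairs. In type b, the arrows of kinds $\alpha,\beta$ form the tour, and the other two collections consist of opposite pairs. □

The rules recalled in Appendix B are instances. The *standard tour* starts at $\emptyset$, adds $1,\dots,n$ and then removes $1,\dots,n$.

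- Label the addition of $i$ by $0$ for odd $i$ and by $1$ for even $i$, and give the removal of $i$ the other label. Type a is then $G2$a and type b is $G2$b.
- Label both steps of $i$ by $1$ for odd $i$ and by $0$ for even $i$. Type a is then $G4$, which is thus sound for odd $n$ as well.

Rules $A8$ and $A9$ are of type a, with labels $0,1,0,1,0,1$. Both tours start at $\emptyset$ and add $C,E,D$. The tour of $A8$ then removes $C,D,E$, and that of $A9$ removes $E,C,D$. Corollary 1 generalizes both rules to arbitrary $n$, as asked for in [4].

## 5. Rules that no shorter rules can replace

A labelled tour with $n\ge3$ is called *reduced* if it meets the following conditions, read cyclically.

- (T1) If $S_p\subseteq S_q$ for distinct positions $p$ and $q$, then the tour only rises on its way from $p$ to $q$, or only falls on its way from $q$ to $p$.
- (T2) Two successive steps in the same direction have different labels.
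- (T3) For any two steps in the same direction, one of the two stretches between them contains three steps in the other direction whose labels, in order, are $0,1,0$ or $1,0,1$.

For $n\ge3$ the tours of $G2$a, $G2$b and $G4$ are reduced. Condition (T1) holds because a non-empty proper initial segment and a non-empty proper final segment of $1,\dots,n$ are incomparable. The other two conditions hold because the labels alternate along each half of the tour.

A set of elementary triplets is *realizable* if it is the set of all true elementary triplets of some distribution over $N$.

**Proposition 4.** *Let $P\leftrightarrow Q$ be a tour rule, of either type, whose tour is reduced. Then $P\cup Q$ is realizable, and so is every proper subset of $P$ and every proper subset of $Q$.*

The proof is given in Appendix A. The approach of realizing all proper subsets of the premises is that of Studený [18].

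By the first claim, the rule finds every elementary consequence of its premises. For the second claim, note that a true non-elementary triplet yields two true elementary triplets with the same pair. A distribution realizing a proper subset of $P$ thus satisfies no other triplet at all. Consequently, a sound rule, whether one-way or two-way and however proved, can derive a new triplet over $N$ from $P$ only by using all $2n$ premises at once. In particular, for $n\ge3$, rules $G2$a and $G2$b strengthen the system of *all* sound rules with fewer than $2n$ premises.

The families in [4,5] have $O(n)$ members on $n+2$ variables. Reduced tours are far more numerous, as is also proved in Appendix A.

**Corollary 2.** *For $n=2k\ge6$ there are at least $((k-1)!)^2/(4n)$ rules of reduced tours, no two of whose premise sets agree after renaming the variables.*

## 6. Conclusions and future research

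In this paper the cancellation of multiinformation terms was shown to be a complete proof method for triangle-free bi-implications. Soundness of these rules is determined by their restrictions to six variables. The sound two-hub rules were described by three circulation conditions, and $G2$a, $G2$b, $G4$, $A8$ and $A9$ were obtained from one construction. Rules of reduced tours were shown not to follow from sound rules with fewer premises.

The characterization does not cover one-way rules, nor rules such as $G3$ that use a pair more than once. A natural next question is whether soundness is decidable for all bi-implications between simple lists. By Proposition 2, any criterion for that class has to accept some unbalanced rules.

## Appendix A. Proofs of Proposition 4 and Corollary 2

An *up-set* is a family of non-empty subsets of $\{1,\dots,n\}$ that is closed under taking supersets. An edge *enters* an up-set if its upper end belongs to it and its lower end does not. The distributions below are built by additive secret sharing, as in [2]. Viewing statements about one fixed variable as arrows between sets goes back to Sagiv and Walecka [15].

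**Lemma 4.** *Let $A,B,Z_1,\dots,Z_r$ be jointly distributed, with each $Z_j$ binary, and let $\mathcal U_1,\dots,\mathcal U_r$ be up-sets. Let $Z(S)$ be the list of the $Z_j$ with $S\in\mathcal U_j$. Then there are variables $C_1,\dots,C_n$ such that, for every edge $(S,i)$,*
$$I(A;C_i\mid S)=I(A;Z(Si)\mid Z(S)),\qquad I(A;C_i\mid BS)=I(A;Z(Si)\mid B\,Z(S)),$$
*and likewise with $A$ and $B$ exchanged.*

**Proof.** Code each $Z_j$ as a bit. For each $j$ and each $G\in\mathcal U_j$, draw bits $R_{j,G,i}$, $i\in G$, uniformly subject to having sum $Z_j$ modulo $2$. Use fresh randomness for each pair $(j,G)$. Let $C_i$ be the list of all bits with last index $i$.

If $S\in\mathcal U_j$, the variables in $S$ determine $Z_j$. If $S\notin\mathcal U_j$, then $S$ contains no member of $\mathcal U_j$, so the bits with first index $j$ held by $S$ are uniform whatever the value of $Z_j$. Hence $Z(S)$ is a function of the variables in $S$, and these variables are independent of $AB$ given $Z(S)$. It follows that $H(A\mid S)=H(A\mid Z(S))$ and $H(A\mid BS)=H(A\mid B\,Z(S))$. Subtracting the same equalities for $Si$ gives the claim. □

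For a fixed type, the four kinds of triplets form a $2\times2$ array. Its *rows* correspond to the two labels, and its *columns* to the first and second triplets.

**Lemma 5.** *For every up-set $\mathcal U$ and every row or column there is a distribution with the following property. A triplet on an edge $e$ is false exactly when $e$ enters $\mathcal U$ and the kind of the triplet lies in that row or column.*

**Proof.** In both types the rows and columns are $\{\alpha,\alpha'\}$, $\{\beta,\beta'\}$, $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$. Apply Lemma 4 to one fair bit $Z$, taking respectively:

- $A=Z$ and $B$ constant;
- $B=Z$ and $A$ constant;
- $A=B=Z$;
- $Z=A\oplus B$, with $A$ and $B$ independent fair bits. □

**Lemma 6.** *There are distributions $\Pr_1$ and $\Pr_2$ of binary variables $A,B,X,Y$ such that:*

- *in $\Pr_1$, the triplets $\langle A,Y\mid B\rangle$, $\langle B,X\mid AY\rangle$, $\langle B,Y\mid X\rangle$ are true and $\langle B,Y\mid AX\rangle$ is false;*
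- *in $\Pr_2$, the triplets $\langle A,Y\mid\emptyset\rangle$, $\langle B,X\mid Y\rangle$, $\langle A,X\mid B\rangle$ are true and $\langle A,X\mid\emptyset\rangle$ is false.*

**Proof.** For $a,b,x,y\in\{-1,1\}$ put
$$\begin{aligned}
{\Pr}_1(a,b,x,y)&=\tfrac1{16}\left(1+\tfrac{ab}2\right)\left(1+\tfrac{by}9\right)\left(1+\tfrac{x(6a+3y)}{10}\right),\\
{\Pr}_2(a,b,x,y)&=\tfrac1{16}\left(1+\tfrac{ab+by+xy}4+\tfrac{bx}{16}+\tfrac{ax}{64}\right).
\end{aligned}$$
Both are strictly positive and sum to one.

The first has the form $\Pr(b)\Pr(a\mid b)\Pr(y\mid b)\Pr(x\mid a,y)$, which gives its first two triplets. Its marginal on $BXY$ is $\frac18(1+\frac{bx}3)(1+\frac{xy}3)$, which gives the third. For fixed $a$ and $x$, the factor $1+\frac{by}9$ prevents a factorization in $b$ and $y$, so the fourth triplet is false.

The second distribution has a uniform marginal on $AY$. Its marginals on $BXY$ and $ABX$ are $\frac18(1+\frac{by}4)(1+\frac{xy}4)$ and $\frac18(1+\frac{ab}4)(1+\frac{bx}{16})$. The covariance of $A$ and $X$ is $1/64$. □

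**Proof of Proposition 4.** Pairing the variables of two independent distributions adds their mutual informations, and thus intersects their sets of true triplets. To realize a set $R$, it therefore suffices to find, for each elementary triplet outside $R$, a distribution that satisfies $R$ and violates that triplet.

Three consequences of reducedness are used.

1. By (T1), the visited sets are distinct, and an edge with both ends visited is a step of the tour.
2. For a rising step $s$ and a falling step $t$, let $\mathcal U(s,t)$ consist of all supersets of the sets visited after $s$ and before $t$. By (T1) it contains no other visited set. It is thus an up-set, and $s$ and $t$ are the only steps entering it.
3. By (T2), the upper end of a step is never the lower end of a step with the same label. By (T3), both labels occur in both directions.

*Realizing $P\cup Q$.* By Corollary 1 it suffices to violate each elementary triplet outside $P\cup Q$ while satisfying $P$. For a triplet with pair $\{A,B\}$ or $\{C_i,C_j\}$, let those two variables be the same fair bit and let all others be constant.

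Any other triplet outside $P\cup Q$ lies in some row $\lambda$, on an edge $e=(S,i)$ that is not a step with label $\lambda$. By Lemma 5 it suffices to find an up-set entered by $e$ and by no step with label $\lambda$. By consequence 1, one of the following cases applies.

- The edge $e$ is a step with label $1-\lambda$. Pair it with a step of the other direction and the same label, and use consequence 2.
- The set $S$ is not visited. Take all sets of size greater than $|S|$, together with those sets of size $|S|$ that are lower ends of steps with label $\lambda$.
- The set $Si$ is not visited. Take all sets of size greater than $|S|+1$, together with those sets of size $|S|+1$ that are not upper ends of steps with label $\lambda$.

In the last two cases $e$ enters the up-set, and by consequence 3 no step with label $\lambda$ does.

*Realizing $P$ minus one premise.* Let $P_d$ be $P$ without the premise of step $d$. The distributions just found satisfy $P_d$. It remains to violate the premise of $d$, and the consequent of each step $t$, while satisfying $P_d$.

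If $t$ and $d$ have opposite directions, the consequent of $t$ and the premise of $d$ lie in the same column. Apply Lemma 5 to this column and to the up-set from consequence 2 that is entered by $d$ and $t$. Both triplets are violated. The premise of $t$ lies in the other column, so $P_d$ holds.

If $t=d$, choose a step with the other direction and the other label. Apply Lemma 5 to the row of $d$ and to the up-set entered by these two steps. The consequent of $d$ is violated and $P_d$ holds.

Finally, let $t\ne d$ have the same direction as $d$. Exchanging $A$ and $B$ reverses the tour in type a and flips all labels in type b, and both operations preserve reducedness. It may thus be assumed in type a that $t$ rises. In type b it may be assumed that $t$ rises with label $1$ or falls with label $0$.

Select two auxiliary steps of the other direction, both on the stretch between $d$ and $t$ provided by (T3). The four steps occur in a cyclic order $s_1,s_2,t_1,t_2$, with $s_1,s_2$ rising and $t_1,t_2$ falling. Apply Lemma 4 to two binary variables, with up-sets $\mathcal U(s_1,t_1)$ and $\mathcal U(s_2,t_2)$. Along the tour, $Z(S)$ then consists successively of neither variable, one of them, both, and the other one. On all remaining steps $Z(S)$ does not change, so their premises hold.

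Let $X$ be the variable that appears alone between $d$ and $t$, and let $Y$ be the other. Call each of the four steps *low* if $Z(S)$ is empty at its lower end, and *high* otherwise. One auxiliary step is low and one is high. By (T3) they can be selected so that the low one has label $0$ and the high one has label $1$. By Lemma 4 their premises become:

| Case | Low auxiliary step | High auxiliary step |
|---|---|---|
| Type a, $t$ rises | $\langle B,Y\mid\emptyset\rangle$ | $\langle B,X\mid AY\rangle$ |
| Type b, $t$ rises | $\langle A,Y\mid B\rangle$ | $\langle B,X\mid AY\rangle$ |
| Type b, $t$ falls | $\langle A,Y\mid\emptyset\rangle$ | $\langle B,X\mid Y\rangle$ |

In each line of the next table, the stated distribution satisfies these two premises and the premise of $t$, and violates the consequent of $t$. A letter in square brackets is present when $t$ has label $1$. Except in $\Pr_1$ and $\Pr_2$, the variables $A$ and $B$ are independent fair bits.

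| Type, step $t$ | Premise of $t$ | Consequent of $t$ | Distribution |
|---|---|---|---|
| a, rising, low | $\langle A,X\mid[B]\rangle$ | $\langle B,X\mid[A]\rangle$ | $X=B,\ Y=A\oplus B$ |
| a, rising, high | $\langle A,Y\mid[B]X\rangle$ | $\langle B,Y\mid[A]X\rangle$ | $X=A,\ Y=A\oplus B$ |
| b, rising, low | $\langle B,X\mid\emptyset\rangle$ | $\langle B,X\mid A\rangle$ | $X=A\oplus B,\ Y=B$ |
| b, rising, high | $\langle B,Y\mid X\rangle$ | $\langle B,Y\mid AX\rangle$ | $\Pr_1$ |
| b, falling, low | $\langle A,X\mid B\rangle$ | $\langle A,X\mid\emptyset\rangle$ | $\Pr_2$ |
| b, falling, high | $\langle A,Y\mid BX\rangle$ | $\langle A,Y\mid X\rangle$ | $X=A\oplus B,\ Y=B$ |

So each $P_d$ is realizable. Every proper subset of $P$ is an intersection of such sets and is realizable too. Reversing the tour exchanges $P$ and $Q$, which gives the claim for $Q$. □

**Proof of Corollary 2.** Start at $S_0=\{1,\dots,k\}$. In the first half of the tour, add $k+1$, remove $1$, add $k+2$, remove $2$, and so on, up to $S_n=\{k+1,\dots,2k\}$. In the second half, add $1$ and remove $k+1$. Then alternately add the indices $2,\dots,k$ and remove the indices $k+2,\dots,2k$, each group in an arbitrary order. This gives $((k-1)!)^2$ tours. Label the rising steps alternately $0$ and $1$, do the same for the falling steps, and take type a.

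Condition (T2) is vacuous. Condition (T3) holds because one of the two stretches contains at least $n/2\ge3$ steps of the other direction. All visited sets have size $k$ or $k+1$, so for (T1) it suffices that sets at non-adjacent positions differ in at least two indices. Within one half this is clear, as no index changes twice. For $1\le p<n<q<2n$, the sets $S_p$ and $S_q$ differ:

- in $1$ and $k+1$, if $p\ge2$ and $q\ge n+2$;
- in $k+1$ and in the index removed last, if $p=1$ and $q\ge n+2$;
- in $1$ and $k$, if $p\ge2$ and $q=n+1$;
- in $2$ and $2k$, if $p=1$ and $q=n+1$.

The tours are therefore reduced.

A renaming between two of the premise sets preserves $\{A,B\}$, since only these variables occur in more than two pairs. It thus permutes the indices and maps the edges of one tour onto those of the other. The second tour is then the image of the first, read from one of $2n$ starting points in one of two directions. This choice determines the permutation, because the first half of the second tour changes all indices in a prescribed order. Each premise set hence agrees, up to renaming, with those of at most $4n$ of the tours. □

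## Appendix B. Rules $G2$a, $G2$b, $G4$, $A8$ and $A9$

The rules below are taken from [4,5]. Write $C_{<i}=C_1\cdots C_{i-1}$ and $C_{>i}=C_{i+1}\cdots C_n$. Each $i\in\{1,\dots,n\}$ contributes the following triplets. Rule $G4$ was stated for even $n$.

| Rule, $i$ | Premises | Consequents |
|---|---|---|
| $G2$a, odd | $\langle A,C_i\mid C_{<i}\rangle,\ \langle B,C_i\mid AC_{>i}\rangle$ | $\langle A,C_i\mid BC_{>i}\rangle,\ \langle B,C_i\mid C_{<i}\rangle$ |
| $G2$a, even | $\langle A,C_i\mid BC_{<i}\rangle,\ \langle B,C_i\mid C_{>i}\rangle$ | $\langle A,C_i\mid C_{>i}\rangle,\ \langle B,C_i\mid AC_{<i}\rangle$ |
| $G2$b, odd | $\langle A,C_i\mid C_{<i}\rangle,\ \langle B,C_i\mid AC_{>i}\rangle$ | $\langle A,C_i\mid BC_{<i}\rangle,\ \langle B,C_i\mid C_{>i}\rangle$ |
| $G2$b, even | $\langle A,C_i\mid BC_{>i}\rangle,\ \langle B,C_i\mid C_{<i}\rangle$ | $\langle A,C_i\mid C_{>i}\rangle,\ \langle B,C_i\mid AC_{<i}\rangle$ |
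| $G4$, odd | $\langle A,C_i\mid BC_{<i}\rangle,\ \langle B,C_i\mid AC_{>i}\rangle$ | $\langle A,C_i\mid BC_{>i}\rangle,\ \langle B,C_i\mid AC_{<i}\rangle$ |
| $G4$, even | $\langle A,C_i\mid C_{<i}\rangle,\ \langle B,C_i\mid C_{>i}\rangle$ | $\langle A,C_i\mid C_{>i}\rangle,\ \langle B,C_i\mid C_{<i}\rangle$ |

The premises of the two isolated rules are
$$\begin{aligned}
A8:\ &\langle A,C\mid\emptyset\rangle,\ \langle A,D\mid CE\rangle,\ \langle A,E\mid BC\rangle,\ \langle B,C\mid ADE\rangle,\ \langle B,D\mid E\rangle,\ \langle B,E\mid A\rangle;\\
A9:\ &\langle A,C\mid\emptyset\rangle,\ \langle A,D\mid CE\rangle,\ \langle A,E\mid BC\rangle,\ \langle B,C\mid D\rangle,\ \langle B,D\mid A\rangle,\ \langle B,E\mid ACD\rangle .
\end{aligned}$$
In both rules the consequents are obtained by exchanging $A$ and $B$.
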